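# A Rank-Scaled Margin Bound for Combining Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the rankings built by RankBoost generalize. Freund, Iyer, Schapire and Singer (2003) bounded the gap between training and test error for bipartite feedback by a quantity that grows with the number of boosting rounds. Margin bounds remove this growth, but they count every nearly tied pair as an error. We show that, for arbitrary bounded pairwise feedback, the margin demanded of a pair can be multiplied by the pair's normalized distance in the ranked list, at the cost of an absolute constant in the complexity term. The resulting theorem contains both earlier kinds of bound. For evenly spread scores and samples of size $N$, it gives the rate $N^{-1/2}$ for any number of rounds, where the usual margin bound gives $N^{-1/4}$. We prove that the rate and the scaling are optimal, and that the bound is false if only $N$ independent pairs are used. We also give a faster rate for small errors.

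## 1. Introduction

Suppose that a bookshop wants to order its catalogue for a customer, Dana, who has compared some books in pairs. She prefers one novel to another, has no opinion on novels versus cookbooks, and is not always consistent. The shop runs RankBoost and obtains a score for each book. Since a long list must fit into a bounded range of scores, neighboring books are nearly tied. Should these near ties make us distrust the ranking on books that Dana has not seen?

To make the question precise, let $H=\sum_{t=1}^T\alpha_th_t$ combine binary weak rankings from a class of VC-dimension $d$, and let $N$ be the size of the smaller of two training samples. For bipartite feedback, Theorem 3 of Freund et al. (2003) bounds the gap between training and test error by $O(\sqrt{dT\log T\log N/N})$. When $\sum_t|\alpha_t|=1$, the standard bound that does not involve $T$ is

$$\text{test error}\ \le\ \text{weight of training pairs with margin at most }\theta\ +\ O\Big(\sqrt{d/(\theta^2N)}\Big).\tag{1}$$

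In this paper, we show that the threshold $\theta$ in Equation (1) can be replaced by $\theta g$, where $g\le1$ is the fraction of the sample ranked between the two members of the pair. Thus neighbors in the list need almost no margin. The feedback need not be bipartite or even transitive. The bound is two-sided, and its complexity term is never of larger order than $\sqrt{dT\log T/N}$.

In Section 2, we give the model and the definitions. In Section 3, we bound the complexity of a smoothed version of the ranking loss. In Section 4, we derive our main result, Theorem 4, and extend it to a single sample and to small errors. In Section 5, we prove the lower bounds.

The bound of Freund et al. was sharpened by Agarwal et al. (2005). Clémençon, Lugosi and Vayatis (2008) treated general feedback by a reduction to independent pairs, and their VC bound has no factor $\log N$. The case $\theta=0$ of our theorem is therefore known in substance. Margin bounds for ranking were given by Rudin and Schapire (2009) and, in the Rademacher form (1), by Mohri, Rostamizadeh and Talwalkar (2018). Our effective number of rounds is adapted from the effective dimension of Koltchinskii and Panchenko (2005). Margins scaled by a loss are familiar in structured prediction (Taskar et al., 2003), but there the scale comes from the labels and not from the learned order.

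For classification, the margin bounds of Schapire et al. (1998) have recently been made tight or nearly tight (Høgsgaard and Larsen, 2025, Larsen and Schalburg, 2025, Høgsgaard, 2026). Such results carry over to ranking through independent pairs. Theorem 9 shows that our bound fails for independent pairs, so it cannot be obtained in this way.

With bipartite feedback, the loss depends only on two score distributions on the line. One can then use rank processes (Clémençon et al., 2021) or uniform Wasserstein estimates (Boedihardjo, 2024). General feedback allows no such reduction, and this is the difficulty that our proof addresses. It borrows four devices:

- the Lipschitz envelope used in robust optimization (Blanchet and Murthy, 2019);
- majorizing measures for composite classes (Maurer, 2014, Boedihardjo, 2024);
- the antithetic differences of multilevel Monte Carlo (Blanchet and Glynn, 2015, Giles and Goda, 2019);
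- a random linear penalty to stabilize a maximizer (Kalai and Vempala, 2005).

## 2. A Formal Framework for Rank-Scaled Margins

This section defines the quantities in our bound. We write $[\![\pi]\!]$ for the indicator of $\pi$, $[q]$ for $\{1,\dots,q\}$, and $\bar u$ for the average of the entries of a vector $u$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We assume that all suprema are measurable.

### 2.1 Probabilistic Model

Let $D_0$ and $D_1$ be distributions on an instance space $\mathcal X$. The *feedback* is any fixed function $\Phi:\mathcal X\times\mathcal X\to[0,1]$, where $\Phi(x,y)$ is the importance of ranking $y$ above $x$. The training data are independent i.i.d. samples $S_0=\langle x_1,\dots,x_m\rangle$ from $D_0$ and $S_1=\langle y_1,\dots,y_n\rangle$ from $D_1$. Put $N=\min(m,n)$ and $\Phi_{ij}=\Phi(x_i,y_j)$. The test and training errors of $H:\mathcal X\to\mathbb R$ are

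$$\varepsilon(H)=\mathrm E_{x\sim D_0,y\sim D_1}\,\Phi(x,y)[\![H(y)\le H(x)]\!],\qquad \hat\varepsilon(H)=\frac1{mn}\sum_{i,j}\Phi_{ij}[\![H(y_j)\le H(x_i)]\!].$$

The bipartite model of Freund et al. is the case $\Phi\equiv1$. Noisy ratings are also covered, since an instance may carry its rating in a coordinate that the weak rankings ignore.

### 2.2 Rank Distance

Let $I_{ij}$ be the closed interval with endpoints $H(x_i)$ and $H(y_j)$. The *rank distance* of the pair is

$$g_{ij}=\max\Big\{\frac1n\sum_{j'}\Phi_{ij'}[\![H(y_{j'})\in I_{ij}]\!],\ \ \frac1m\sum_{i'}\Phi_{i'j}[\![H(x_{i'})\in I_{ij}]\!]\Big\}.$$

It counts only the instances that lie between the two members and are compared with one of them. It is at most 1, and it does not change when $H$ is multiplied by a nonzero number. For real $\theta$, the *rank-scaled margin error* is

$$\hat\varepsilon_\theta(H)=\frac1{mn}\sum_{i,j}\Phi_{ij}[\![H(y_j)-H(x_i)\le\theta g_{ij}]\!].$$

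In particular, $\hat\varepsilon_0=\hat\varepsilon$. The key property of rank distance is that few pairs can be close, whatever the scores.

**Lemma 1** *For all nonnegative $u_1,\dots,u_m$ and $v_1,\dots,v_n$,*

$$\frac1{mn}\sum_{i,j}\Phi_{ij}[\![H(y_j)\ge H(x_i)\text{ and }g_{ij}\le\max(u_i,v_j)]\!]\le\bar u+\bar v.$$

**Proof:** Fix $i$, and let $J$ be the set of $j$ with $H(y_j)\ge H(x_i)$ and $g_{ij}\le u_i$. If $j^*\in J$ has the highest score, then every score in $J$ lies in $I_{ij^*}$. Hence $\frac1n\sum_{j\in J}\Phi_{ij}\le g_{ij^*}\le u_i$, and averaging over $i$ gives $\bar u$. Pairs with $g_{ij}\le v_j$ are handled by fixing $j$ and taking the lowest $x_i$. ■

### 2.3 The Effective Number of Rounds

Let $\mathcal H$ be a class of $\{0,1\}$-valued functions of VC-dimension at most $d$, where $d\ge1$. A *combined ranking* is a finite sum $H=\sum_{t=1}^T\alpha_th_t$ with real weights and $h_t\in\mathcal H$. Let $\tau_k$ be the sum of the $|\alpha_t|$ after the $k$ largest are removed, so that $\tau_0$ is the total weight. For $\theta\ge0$, define

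$$T_\theta(H)=\min_{0\le k\le T}\big\{(k+1)\log_2(k+2)+(\tau_k/\theta)^2\big\},$$

with $0/0=0$ and $\tau/0=\infty$ for $\tau>0$. The choices $k=T$ and $k=0$ give

$$T_\theta(H)\le\min\big\{(T+1)\log_2(T+2),\ 1+(\tau_0/\theta)^2\big\}.\tag{2}$$

For integers $k\ge0$ and $R\ge1$, let $\mathcal F_{k,R}$ consist of all sums $a+b$, where $a$ combines at most $k$ weak rankings and $b$ is a combined ranking of total weight at most $R$. We write $d_k=d(k+1)\log_2(k+2)$ and $V=d_k+dR^2$.

## 3. The Complexity of Envelopes

In this section, we smooth the loss of an instance by allowing its score to be raised at a price. For a nondecreasing, right-continuous function $\phi:[0,\infty)\to[0,1]$ with finitely many values, define two *envelopes*:

$$\Psi[\phi]=\int_1^2\max_{u\ge0}\{\phi(u)-\lambda u\}\,d\lambda,\qquad\Upsilon[\phi]=\max_{u\ge0}\big\{\sqrt{\phi(u)}-u\big\}.$$

Both lie in $[0,1]$, and the maxima are attained in $[0,1]$. Moreover,

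$$\phi(0)\le\Psi[\phi]\le\phi(u)-u\quad\text{for some }u\in[0,1],\tag{3}$$

$$\phi(0)\le\Upsilon[\phi]^2\le\phi(u)-u^2\quad\text{for some }u\in[0,1].\tag{4}$$

For (3), take the maximizer at $\lambda=1$. For (4), note that the maximizer satisfies $u\le\sqrt{\phi(u)}$. The second envelope is needed only in Section 4.4.

### 3.1 Halving a Sample

When $\phi$ is estimated from $M$ observations, $\Psi[\phi]$ can fluctuate by about $M^{-1/2}$. We first show that, because of the average over $\lambda$, the nonlinear part of this fluctuation is polynomially smaller.

**Lemma 2** *Let $(w_r,t_r)\in[0,1]\times\mathbb R$, $r\in[2M]$, be i.i.d. For $J\subseteq[2M]$, let $\phi_J(u)=|J|^{-1}\sum_{r\in J}w_r[\![t_r\le u]\!]$. Let $A$ and $B$ be the first and second halves of $[2M]$. Then*

$$\mathrm E\Big(\Psi[\phi_{A\cup B}]-\tfrac12\Psi[\phi_A]-\tfrac12\Psi[\phi_B]\Big)^2\le C\Big(\frac{\ln(2M)}M\Big)^{5/4}.$$

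*The same holds for $\Upsilon$ with exponent $1$ in place of $5/4$.*

**Proof:** For an interval $I$, bounded or not, let

$$\mu(I)=\frac1{2M}\sum_{r=1}^{2M}w_r[\![t_r\in I]\!],\qquad W(I)=\frac1{2M}\sum_{r=1}^M\big(w_r[\![t_r\in I]\!]-w_{M+r}[\![t_{M+r}\in I]\!]\big).$$

Let $\xi=\max_IW(I)^2/\mu(I)$, which is at most 1. Exchange observations $r$ and $M+r$ independently with probability $1/2$. This preserves the joint distribution and $\mu$. It turns $W(I)$ into a sum with random signs whose squared coefficients add up to at most $\mu(I)/(2M)$. Intervals select at most $4M^2$ nonempty sets of observations, so Hoeffding's inequality gives $\Pr[\xi>t]\le8M^2e^{-tM}$. Therefore

$$\mathrm E\,\xi^2\le C(\ln(2M)/M)^2.\tag{5}$$

Write $\mu(u)$ and $W(u)$ for the values on $(-\infty,u]$. Then $\phi_{A\cup B}=\mu$, $\phi_A=\mu+W$ and $\phi_B=\mu-W$. Since $|\sqrt{\mu\pm W}-\sqrt\mu|\le\sqrt\xi$, the claim for $\Upsilon$ follows from (5).

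For $\Psi$, we may assume $\xi>0$. For $\lambda\ge1$, let $u_A(\lambda)$ and $u_B(\lambda)$ be the smallest maximizers of $\phi_A(u)-\lambda u$ and $\phi_B(u)-\lambda u$. They lie in $[0,1]$ and are nonincreasing in $\lambda$. Put $\Gamma(\lambda)=W(u_A)-W(u_B)$. Using subadditivity of the maximum on the left, and trying $u_A$ and $u_B$ in the last maximum on the right, we get

$$0\le\tfrac12\max_u\{\phi_A(u)-\lambda u\}+\tfrac12\max_u\{\phi_B(u)-\lambda u\}-\max_u\{\mu(u)-\lambda u\}\le\Gamma/2.\tag{6}$$

The optimality of $u_A$ and of $u_B$ gives $|\mu(u_A)-\mu(u_B)-\lambda(u_A-u_B)|\le\Gamma\le\sqrt\xi$. Hence, for $\lambda\le2$,

$$\Gamma^2\le\xi\,|\mu(u_A)-\mu(u_B)|\le\xi\big(2|u_A-u_B|+\sqrt\xi\big).\tag{7}$$

It remains to show that the maximizers are close on average. Let $\eta=\xi^{1/4}$. Compare $u_A(\lambda+\eta)$ with $u_B(\lambda)$ in each of their two objectives, and add the inequalities. This gives

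$$\eta\,\big(u_A(\lambda+\eta)-u_B(\lambda)\big)\le2\big(W(u_A(\lambda+\eta))-W(u_B(\lambda))\big)\le2\eta^2.$$

So the positive part of $u_A(\lambda)-u_B(\lambda)$ is at most $u_A(\lambda)-u_A(\lambda+\eta)+2\eta$, whose integral over $[1,2]$ is at most $3\eta$. By symmetry, $\int_1^2|u_A-u_B|\,d\lambda\le6\eta$. Equation (7) now gives $\int_1^2\Gamma^2\,d\lambda\le13\,\xi^{5/4}$. The lemma follows from (5), (6) and Jensen's inequality. ■

### 3.2 Chaining Analysis

We use two known results. In both, $\gamma_1,\dots,\gamma_m$ are independent standard Gaussians.

**Covering numbers.** Under any probability measure, a class of $[0,1]$-valued functions of pseudo-dimension $p$ has an $L_2$-net of radius $\rho\le1$ and size at most $e(p+1)(2e/\rho^2)^p$ (Haussler, 1995). With Dudley's entropy integral, this gives $\mathrm E\sup_{h\in\mathcal H}|\sum_i\gamma_ih(x_i)|\le C\sqrt{dm}$.

**Majorizing measures.** Every bounded $U\subseteq\mathbb R^m$ has subsets $U_r$, $r\ge0$, with $|U_r|\le2^{2^r}$ and

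$$\sup_{b\in U}\sum_r2^{r/2}\,\mathrm{dist}(b,U_r)\le C\,\mathrm E\sup_{b\in U}\sum_i\gamma_ib_i,$$

where the distance is Euclidean (Talagrand, 2014, Chapter 2).

Now fix a probability space $(\Omega,Q)$ and a function $K:\mathcal X\times\Omega\to[0,1]$. For $f\in\mathcal F_{k,R}$ and any measurable $s:\Omega\to\mathbb R$ with finitely many values, let $\Psi_{f,s}(x)$ and $\Upsilon_{f,s}(x)$ be the envelopes of

$$u\mapsto\mathrm E_{\omega\sim Q}\,K(x,\omega)[\![s(\omega)\le f(x)+u]\!].$$

No limit is placed on the complexity of $K$ or of $s$.

**Lemma 3** *For any $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$,*

$$\mathrm E_\sigma\sup_{f\in\mathcal F_{k,R},\,s}\Big|\frac1m\sum_i\sigma_i\Psi_{f,s}(x_i)\Big|\le C\sqrt{V/m}.$$

*The same holds for $\Upsilon$ with an additional factor $\ln^2(2m)$.*

**Proof:** Identify functions with their vectors of values on $x_1,\dots,x_m$, and use the norm $\|z\|^2=\frac1m\sum_iz_i^2$. Write $f=a+b$ as in Section 2.3. For $\ell\ge0$, put $\Lambda_\ell=d_k(\ell+1)2^\ell$, and note that $2\le\Lambda_{\ell+1}/\Lambda_\ell\le4$.

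*Approximating $b$.* The set $U$ of possible vectors $b$ satisfies $\mathrm E\sup_b\sum_i\gamma_ib_i\le CR\sqrt{dm}$. Let $b_\ell$ be a point nearest to $b$ in $U_r$, for $r=\lfloor\log_2\Lambda_\ell\rfloor$. These indices $r$ are distinct. Thus $b_\ell$ takes at most $2^{\Lambda_\ell}$ values, and

$$\sum_\ell\sqrt{\Lambda_\ell}\,\|b-b_\ell\|\le CR\sqrt d.\tag{8}$$

*Approximating $a$.* Suppose that the functions $t-a$, with $t\in\mathbb R$, pseudo-shatter $p\ge\max(d,k+1)$ points. By Sauer's lemma, there are at most $(ep/d)^{dk}$ choices for the $k$ weak rankings on these points. Each choice leaves a linear space of dimension at most $k+1$. Hence

$$2^p\le(ep/d)^{dk}\,(ep/(k+1))^{k+1}.$$

One of the two factors is at least $2^{p/2}$, and either case gives $p\le Cd_k$.

Let $\mathrm{cl}(t)=\min(1,\max(0,t))$. Subtracting a fixed function and applying a nondecreasing map do not increase pseudo-dimension. So for each fixed $b_\ell$, the vectors $\mathrm{cl}(t-a-b_\ell)$ have a net of radius $4^{-\ell}$ and size at most $\exp(Cd_k(\ell+1))$.

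*Approximating $Q$.* Draw $\omega_1,\omega_2,\dots$ independently from $Q$, and independently of $\sigma$. For a set $J$ of $2^\ell$ indices, let $P_J\in\mathbb R^m$ have $i$th coordinate $\Psi[\phi_J]$, where $\phi_J$ is as in Lemma 2 with

$$w_r=K(x_i,\omega_r),\qquad t_r=s(\omega_r)-f(x_i).$$

Replacing $t_r$ by $\mathrm{cl}(t_r)$ does not change this coordinate, since no $u\ge1$ beats $u=0$. Changing every $t_r$ by at most $\eta$ changes the coordinate by at most $2\eta$.

Define $\tilde P_J$ by replacing each vector $\mathrm{cl}(s(\omega_r)-a-b)$ with the net point nearest to $\mathrm{cl}(s(\omega_r)-a-b_\ell)$, breaking ties by a fixed rule. In each coordinate, the largest of the $2^\ell$ rounding errors is at most the root of their sum of squares. Thus

$$\|P_J-\tilde P_J\|\le2\|b-b_\ell\|+2\cdot2^{\ell/2}4^{-\ell}.\tag{9}$$

For a fixed sequence $(\omega_r)$, the vector $\tilde P_J$ is determined by $b_\ell$ and $2^\ell$ net points. It therefore takes at most $\exp(C\Lambda_\ell)$ values as $a$, $b$ and $s$ vary.

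*The chain.* Let $A_\ell$ consist of the first $2^\ell$ indices and $B_\ell$ of the next $2^\ell$. Define

$$z_0=\tilde P_{A_0},\qquad z_{\ell+1}=\tilde P_{A_{\ell+1}}-\tfrac12\tilde P_{A_\ell}-\tfrac12\tilde P_{B_\ell}.$$

Since $\mathrm E_\omega\tilde P_{A_\ell}=\mathrm E_\omega\tilde P_{B_\ell}$, the expectations of these vectors telescope. By (8), (9) and the law of large numbers,

$$\Psi_{f,s}=\sum_{\ell\ge0}\mathrm E_\omega z_\ell.$$

Let $\rho_\ell=(\mathrm E_\omega\|z_\ell\|^2)^{1/2}$. Then $\rho_0\le1$. For $\ell\ge1$, we apply Lemma 2 in each coordinate and use (9) to get

$$\rho_\ell\le C\Big(\big((\ell+1)2^{-\ell}\big)^{5/8}+\|b-b_\ell\|+\|b-b_{\ell-1}\|\Big).$$

Combining this with (8), we have for all $a$, $b$ and $s$ that

$$\sum_\ell\sqrt{\Lambda_\ell}\,\rho_\ell\le C\sqrt{d_k}\sum_\ell(\ell+1)^{9/8}2^{-\ell/8}+CR\sqrt d\le C\sqrt V.\tag{10}$$

Let $Z$ be the supremum of $|\sum_i\sigma_iz_{\ell,i}|/(\sqrt{m\Lambda_\ell}\,\|z_\ell\|)$ over $\ell$, $a$, $b$ and $s$. Given $(\omega_r)$, the vector $z_\ell$ takes at most $\exp(C\Lambda_\ell)$ values. Hoeffding's inequality yields

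$$\Pr\nolimits_\sigma[Z>t]\le\sum_\ell2\exp\big((C-t^2/2)\Lambda_\ell\big),$$

so $\mathrm EZ^2\le C$. By the Cauchy–Schwarz inequality and (10),

$$\Big|\sum_i\sigma_i\Psi_{f,s}(x_i)\Big|\le\sum_\ell\sqrt{m\Lambda_\ell}\ \mathrm E_\omega\big[Z\|z_\ell\|\big]\le C\sqrt{mV}\,(\mathrm E_\omega Z^2)^{1/2}.$$

The right side does not depend on $f$ or $s$. Averaging over $\sigma$ proves the first claim.

For $\Upsilon$, the construction is the same, with exponent $1/2$ in place of $5/8$. The levels with $2^\ell\le m$ contribute at most $C\sqrt{d_k}\ln^2(2m)+CR\sqrt d$ to the sum in (10). For the other levels, we use $|\frac1m\sum_i\sigma_iz_{\ell,i}|\le\|z_\ell\|$. By (8), their total is

$$\sum_{2^\ell>m}\rho_\ell\le C\big(\sqrt{\ln(2m)}+R\sqrt d\big)/\sqrt m.$$

This proves the second claim. ■

## 4. Generalization Error

We now turn Lemma 3 into a bound on the test error. As in the analysis of Freund et al., we replace the two distributions by their samples one at a time.

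### 4.1 The Main Bound

Fix $\delta\in(0,1)$ and let $\Delta=C\sqrt{(V+\ln(2/\delta))/N}$, a quantity that depends on $k$ and $R$.

**First sample.** Apply Lemma 3 with $(\Omega,Q)=(\mathcal X,D_1)$ and $K=\Phi$. By symmetrization and McDiarmid's inequality, with probability at least $1-2^{-k-R}\delta/6$,

$$\mathrm E_{x\sim D_0}\Psi_{f,s}(x)\le\frac1m\sum_i\Psi_{f,s}(x_i)+\Delta\qquad\text{for all }f\in\mathcal F_{k,R}\text{ and all }s.$$

Here we used $k+R\le V$. With probability at least $1-\delta/3$, this holds for all $k$ and $R$ together. For any real $\beta$, take $s=f-\beta$. By (3), there are $u_1,\dots,u_m\in[0,1]$ such that

$$\mathrm E\,\Phi(x,y)[\![f(y)-f(x)\le\beta]\!]\le\mathrm E_y\frac1m\sum_i\Phi(x_i,y)[\![f(y)-f(x_i)\le\beta+u_i]\!]-\bar u+\Delta.$$

**Second sample.** Condition on $S_0$. Repeat the argument for $S_1$, with $Q$ uniform on $\Omega=[m]$ and $K(y,i)=\Phi(x_i,y)$. Use the function $-f$ and the scores $s(i)=-f(x_i)-\beta-u_i$. These scores are allowed because Lemma 3 is uniform over $s$. Outside a further event of probability $\delta/3$, for all $k$, $R$, $f$ and $\beta$ there are $v_1,\dots,v_n\in[0,1]$ such that

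$$\mathrm E\,\Phi(x,y)[\![f(y)-f(x)\le\beta]\!]\le\frac1{mn}\sum_{i,j}\Phi_{ij}[\![f(y_j)-f(x_i)\le\beta+u_i+v_j]\!]-\bar u-\bar v+2\Delta.\tag{11}$$

Let $\bar\Phi$ be the average of the $\Phi_{ij}$. By McDiarmid's inequality, $\bar\Phi\le\mathrm E\Phi+\sqrt{\ln(3/\delta)/N}$ with probability at least $1-\delta/3$. We assume from now on that all three events hold.

**Removing the shifts.** Let $\theta>0$, and let $k$ attain the minimum in $T_\theta(H)$. Put $f=2H/\theta$ and $R=\max(1,\lceil2\tau_k/\theta\rceil)$. Then $f\in\mathcal F_{k,R}$ and $V\le CdT_\theta(H)$.

Use (11) with $\beta=0$. The pairs described in Lemma 1 contribute at most $\bar u+\bar v$, which is cancelled by the two negative terms. Any other pair counted in (11) satisfies either $f(y_j)<f(x_i)$ or $u_i+v_j<2g_{ij}$. In both cases $f(y_j)-f(x_i)<2g_{ij}$. Hence

$$\varepsilon(H)\le\frac1{mn}\sum_{i,j}\Phi_{ij}[\![H(y_j)-H(x_i)<\theta g_{ij}]\!]+2\Delta\le\hat\varepsilon_\theta(H)+2\Delta.$$

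Applying the first inequality to $-H$ gives

$$\mathrm E\Phi-\varepsilon(H)\le\varepsilon(-H)\le\bar\Phi-\hat\varepsilon_{-\theta}(H)+2\Delta,$$

and therefore $\varepsilon(H)\ge\hat\varepsilon_{-\theta}(H)-3\Delta$.

If $\theta=0$, the minimizing $k$ has $\tau_k=0$, so every multiple of $H$ lies in $\mathcal F_{k,1}$. Choose a positive multiple $f$ whose finitely many distinct values are at least 3 apart, and recall that $u_i+v_j\le2$. Equation (11) for $f$ with $\beta=0$ gives $\varepsilon(H)\le\hat\varepsilon(H)+2\Delta$. For $-f$ with $\beta=-3$, it gives $\mathrm E\Phi-\varepsilon(H)\le\bar\Phi-\hat\varepsilon(H)+2\Delta$.

This completes the proof of our main theorem.

**Theorem 4** *Let $\mathcal H$ have VC-dimension at most $d$, let $\Phi$ be any feedback function with values in $[0,1]$, and let $N=\min(m,n)$. With probability at least $1-\delta$, every combined ranking $H$, with any number of rounds, and every $\theta\ge0$ satisfy*

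$$\hat\varepsilon_{-\theta}(H)-C\sqrt{\frac{d\,T_\theta(H)+\ln(2/\delta)}N}\ \le\ \varepsilon(H)\ \le\ \hat\varepsilon_\theta(H)+C\sqrt{\frac{d\,T_\theta(H)+\ln(2/\delta)}N}.$$

By (2), the case $\Phi\equiv1$ and $\theta=0$ is Theorem 3 of Freund et al., up to the absolute constant and without the logarithms of the sample sizes. Since $g_{ij}\le1$, the theorem also implies Equation (1).

### 4.2 Example: Evenly Spread Scores

The gain is clearest when the scores are spread out, a condition that can be checked on the training data.

**Corollary 5** *On the event of Theorem 4, suppose that every interval of length $t\ge0$ contains the $H$-scores of at most a fraction $Bt+\eta$ of each sample, where $B>0$. Then, whatever the feedback,*

$$|\varepsilon(H)-\hat\varepsilon(H)|\le2\eta+C\sqrt{\frac{d(1+B^2\tau_0^2)+\ln(2/\delta)}N}.$$

**Proof:** Take $\theta=1/(2B)$. If $|H(y_j)-H(x_i)|\le\theta g_{ij}$, then $g_{ij}\le g_{ij}/2+\eta$, so $g_{ij}\le2\eta$. Apply Lemma 1 to $H$ and to $-H$, with $u_i=2\eta$ and $v_j=0$. It shows that $\hat\varepsilon_\theta(H)$ and $\hat\varepsilon_{-\theta}(H)$ are within $2\eta$ of $\hat\varepsilon(H)$. ■

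For $\tau_0=1$, bounded $B$ and $\eta=O(N^{-1/2})$, the gap is $O(\sqrt{d/N})$ for every $T$. By comparison, the bound of Freund et al. is vacuous once $dT\log T$ is of order $N$. If pairs with margin in $(0,\theta]$ have weight of order $\theta$, as for two overlapping uniform score distributions, then Equation (1) exceeds $\hat\varepsilon(H)$ by order $\theta+\sqrt{d/N}/\theta\ge(d/N)^{1/4}$.

### 4.3 A Single Sample

General feedback is often given on all pairs of one sample, as in Dana's case.

**Corollary 6** *Let $D_0=D_1$, and draw one sample $x_1,\dots,x_N$ with $N\ge2$. Define $g_{ij}$ with $y_j=x_j$, and average the training errors over the $N(N-1)$ pairs with $i\ne j$. Then the conclusion of Theorem 4 still holds.*

**Proof:** Each set $J$ of $\lfloor N/2\rfloor$ indices splits the sample into two independent parts of size at least $N/3$. The rank distances computed from this split are at most $3g_{ij}$. Apply Theorem 4 with $\theta/3$, noting that $T_{\theta/3}\le9T_\theta$. This gives the desired inequalities for all $H$ and $\theta$, with training errors averaged over $i\in J$ and $j\notin J$ only. The remainder is $C\sqrt{dT_\theta(H)/N}+Z_J/\sqrt N$, where $Z_J\ge0$ does not depend on $H$ or $\theta$, and $\Pr[Z_J>C\sqrt{\ln(2/\delta)}]\le\delta$ for every $\delta$.

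Thus $\mathrm E\exp(cZ_J^2)\le2$. By convexity, the average of the $Z_J$ obeys the same bound. Averaging the inequalities over $J$ and applying Markov's inequality finishes the proof. ■

### 4.4 Small Errors

When the margin error is small, a rate close to $1/N$ is available. In this regime, we can scale the margin by the square root of the rank distance. In the two-sample model, define

$$\tilde\varepsilon_\theta(H)=\frac1{mn}\sum_{i,j}\Phi_{ij}[\![H(y_j)-H(x_i)\le\theta\sqrt{g_{ij}}]\!].$$

We use Theorem 1 of Srebro, Sridharan and Tewari (2010) for the squared loss, in the following form. Suppose that a class of $[0,1]$-valued functions $\psi$ satisfies $\mathrm E_\sigma\sup_\psi|\frac1m\sum_i\sigma_i\psi(x_i)|\le\rho$ on every sample of size $m$, where $\rho\ge m^{-1/2}$. Then, with probability at least $1-\delta$, all its members satisfy

$$(\mathrm E\psi^2)^{1/2}\le\Big(\frac1m\sum_i\psi(x_i)^2\Big)^{1/2}+C\rho\ln^{3/2}(2m)+C\sqrt{\ln(2/\delta)/m}.$$

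**Theorem 7** *In the setting of Theorem 4, with probability at least $1-\delta$, all combined rankings $H$ and all $\theta>0$ satisfy*

$$\sqrt{\varepsilon(H)}\le\sqrt{\tilde\varepsilon_\theta(H)}+C\sqrt{\frac{d\,T_\theta(H)\ln^7(2N)+\ln(2/\delta)}N}.$$

**Proof:** Repeat the two sampling steps of Section 4.1 with $f=3H/\theta$ and $\beta=0$. Use $\Upsilon$, Equation (4) and the result just quoted, with the same union bound over $k$ and $R$. We obtain shifts $u_i$ and $v_j$, and a number $\kappa$ of the order of the claimed remainder, such that

$$\sqrt{\varepsilon(H)}\le\sqrt{E_1-p}+\kappa,\qquad\sqrt{E_1}\le\sqrt{E_2-p'}+\kappa.$$

Here $p$ and $p'$ are the averages of $u_i^2$ and $v_j^2$, and

$$E_1=\mathrm E_y\frac1m\sum_i\Phi(x_i,y)[\![f(y)-f(x_i)\le u_i]\!],\qquad E_2=\frac1{mn}\sum_{i,j}\Phi_{ij}[\![f(y_j)-f(x_i)\le u_i+v_j]\!].$$

If $g_{ij}>\max(u_i^2,v_j^2)/2$, then $u_i+v_j<3\sqrt{g_{ij}}$. Lemma 1 therefore gives $E_2\le\tilde\varepsilon_\theta+(p+p')/2$. Using $2\kappa\sqrt{p/2}\le p/2+\kappa^2$, we find

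$$E_1-p\le\big(\sqrt{\tilde\varepsilon_\theta+p/2}+\kappa\big)^2-p\le\tilde\varepsilon_\theta+2\kappa\sqrt{\tilde\varepsilon_\theta}+2\kappa^2.$$

Hence $\sqrt{\varepsilon(H)}\le\sqrt{\tilde\varepsilon_\theta}+3\kappa$. ■

For example, let $\Phi\equiv1$, $\tau_0=1$ and $m=n$, and let the two samples have equally spaced scores in $[0,1/2]$ and $(1/2,1]$. The ordinary margin error is of order $\theta^2$, while $\tilde\varepsilon_\theta=O(\theta^4+N^{-2})$. Up to logarithms, balancing these against $d/(\theta^2N)$ gives $(d/N)^{1/2}$ for ordinary margins and $(d/N)^{2/3}$ for Theorem 7.

## 5. Lower Bounds

In this section, we show that the complexity term of Theorem 4 is tight, that no higher power of the rank distance can be used, and that independent pairs do not suffice. Both constructions have $\Phi\equiv1$.

**The instances.** Fix positive integers $q$ and $r$ and a power of two $L\ge2$. Let $D_0$ be uniform on $X=[q]$, and let $D_1$ be uniform on the disjoint set $Y=[q]\times[r]\times[L]$. The first coordinate $\nu$ of an instance is its *level*. The other two coordinates of an instance in $Y$ form its *tag*.

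**The weak rankings.** Appendix A constructs at most $2^rL^4$ binary functions of the tag whose combinations of total weight at most $1/2$ include every $\zeta$ with

$$\sum_{l\in[L]}\zeta(b,l)^2\le1/48\qquad\text{for all }b\in[r].\tag{12}$$

Extend these functions, and $\zeta$, by zero on $X$. Let $\mathcal H$ consist of them and the thresholds $[\![\nu\ge t]\!]$, $t\in[q]$. Under (12), $H=\nu/(2q)+\zeta$ is a combined ranking with $\tau_0\le1$.

### 5.1 The Rate and the Scaling

**Theorem 8** *Let $p\ge1$, $d\ge C\ln(2N)$ and $\sqrt{d/N}\le\theta<1/16$. There are distributions and a class of VC-dimension at most $d$ for which the following holds with probability at least $1/2$. Some $H$ with $\tau_0\le1$ satisfies $|H(y_j)-H(x_i)|>\theta g_{ij}^p$ for all training pairs, and yet*

$$\varepsilon(H)-\hat\varepsilon(H)\ge c\Big(\frac d{\theta^2N}\Big)^{1/(2p)}.$$

**Proof:** By exchanging the samples and negating $H$, we may assume $n=N$. Let $r=\lfloor d/2\rfloor$, and let $L$ be the least power of two with $rL\ge2N$. Put $a=(48L)^{-1/2}$ and $q=\lceil3(\theta/a)^{1/p}\rceil$. Then

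$$c\sqrt{d/N}\le a\le\theta,\qquad q\le4(\theta/a)^{1/p}<\frac1{4a},\qquad q^2\le\frac{12N}r.$$

Also $|\mathcal H|\le2^rL^4+q\le2^d$.

Let $\zeta=a$ on the tags that occur in $S_1$, and $\zeta=-a$ on all other tags. This satisfies (12). Since $a<1/(4q)$, the ranking $H$ orders distinct levels strictly. Let $\pi=\Pr[\nu(y)<\nu(x)]$. At least half of the tags are unseen, so $\varepsilon(H)\ge\pi+1/(2q)$.

The training error is the fraction of pairs with $\nu(y_j)<\nu(x_i)$. It has mean $\pi$ and, by bounded differences, variance at most $1/(2N)$. By Chebyshev's inequality, except with probability $10q^2/N\le1/2$, we have $\hat\varepsilon(H)\le\pi+1/(4q)$ and every level holds at most a fraction $2/q$ of each sample. The gap is then at least $1/(4q)\ge(a/\theta)^{1/p}/16$, as required.

It remains to check the margins. A training pair within one level has margin $a>\theta(2/q)^p\ge\theta g_{ij}^p$. A pair whose levels differ by $t\ge1$ has absolute margin at least $t/(4q)$, while $g_{ij}^p\le g_{ij}\le2(t+1)/q\le4t/q$. Since $\theta<1/16$, this pair also satisfies the condition. ■

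For $p=1$, we have $\hat\varepsilon_\theta(H)=\hat\varepsilon(H)$, so the gap matches Theorem 4 up to a constant. For every $p>1$, Theorem 4 becomes false if $g_{ij}$ is replaced by $g_{ij}^p$.

### 5.2 Independent Pairs

**Theorem 9** *For $m=n=N$ sufficiently large, there are distributions and a class of VC-dimension $O(\ln N)$ such that, with probability at least $1/2$, some $H$ with $\tau_0\le1$ satisfies*

$$\varepsilon(H)\ge\frac1N\sum_i[\![H(y_i)-H(x_i)\le g_{ii}/8]\!]+\frac{N^{-1/3}}{10}.$$

**Proof:** Take $q=N$, $r=1$ and $N^2\le L<2N^2$. Put $H_0=\nu/(2N)$, $w=N^{-1/3}/10$ and $z_i=H_0(y_i)-H_0(x_i)$. The $z_i$ are independent and symmetric, and $\Pr[|z_i|\le w]=4w+o(w)$. Since $w\sqrt N\to\infty$, the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities show that the following hold with probability tending to 1:

- At most $5wN$ indices have $|z_i|\le w$.
- At most $(1/2-3w/2)N$ indices have $z_i<-w$.
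- Every interval of length $t$ contains the $H_0$-scores of at most a fraction $2t+w$ of each sample.

Let $\zeta=2w$ on the tags of those $y_i$ with $|z_i|\le w$, and $\zeta=0$ elsewhere. Its sum of squares is at most $20w^3N=1/50$, so (12) holds. Let $H=H_0+\zeta$.

If $z_i\ge-w$, then the margin $t=H(y_i)-H(x_i)$ is at least $w$, and $g_{ii}\le2(t+2w)+w\le7t$. Such an index is not counted, so the average in the theorem is at most $1/2-3w/2$. On the other hand, $\varepsilon(H)\ge\varepsilon(H_0)-N/L\ge1/2-1/N$. The difference is at least $w$ for large $N$. ■

For the same class and $\theta=1/8$, the remainder in Theorem 4 is $O(\sqrt{\ln N/N})$. Averaging over all $N^2$ dependent pairs thus improves the exponent of the rate.

## 6. Conclusion

A combined ranking generalizes well when its score differences are at least proportional to its rank differences. We have proved this for arbitrary bounded feedback, in a bound that contains the round-counting and fixed-margin bounds, and we have shown that the linear scaling is the best possible.

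**Limitations.** Our constants are absolute but not explicit, so the comparisons with earlier bounds concern orders of magnitude. The lower bounds require $d$ to be at least logarithmic in $N$. Theorem 7 has more logarithmic factors than the best classification bounds, which may be smaller when rank scaling does not reduce the margin error.

**Open directions.** It would be useful to find the right logarithmic factor in Theorem 7. It is also natural to ask for a version of RankBoost that directly minimizes the rank-scaled margin error.

## Appendix A. Weak Rankings for the Lower Bounds

We use a standard fourth-moment argument. Identify $[L]$ with the field of $L$ elements. Taking one bit of the value of a random polynomial of degree at most three gives a four-wise independent family of $L^4$ functions $\chi:[L]\to\{-1,+1\}$. For $w\in\mathbb R^L$, the variable $Z=\langle\chi,w\rangle$ has $\mathrm EZ^2=\|w\|_2^2$ and $\mathrm EZ^4\le3\|w\|_2^4$. Hölder's inequality gives $\mathrm E|Z|\ge\|w\|_2/\sqrt3$.

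Let $\mathcal S$ be the set of functions $(b,l)\mapsto\sigma_b\chi(l)$ with $\sigma\in\{-1,+1\}^r$. If $\zeta$ satisfies (12), then for all $w=(w_1,\dots,w_r)\in(\mathbb R^L)^r$,

$$\max_{\psi\in\mathcal S}\langle\psi,w\rangle\ge\mathrm E_\chi\sum_b|\langle\chi,w_b\rangle|\ge\frac1{\sqrt3}\sum_b\|w_b\|_2\ge\langle4\zeta,w\rangle.$$

By the separation theorem, $4\zeta$ lies in the convex hull of $\mathcal S$. The set $\mathcal S$ is closed under negation, and $\psi=[\![\psi=1]\!]-[\![-\psi=1]\!]$. Hence $\zeta$ is a combination, of total weight at most $1/2$, of the at most $2^rL^4$ binary functions $[\![\psi=1]\!]$. ■
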